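\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\newcommand{\plog}{\mathrm{plog}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sp}{\mathrm{sp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Quantum codes correcting $t$ insertions and deletions\\ with redundancy $(2t-1+o(1))\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that for fixed $q\ge2$ and $t\ge1$ there exist quantum codes on $N$ qudits of dimension $q$ that exactly correct $t$ insertions and deletions with redundancy $(2t-1+o(1))\log_qN$.
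This matches the best published leading coefficient for classical codes, for every $t$.
We also prove that no quantum code lying in the span of a classical $t$-deletion code has a coefficient below $2t$, and that no quantum code has a coefficient below $t$.
First, we cut the qudits into segments at markers that reveal almost nothing to the environment.
Next, we remove the remaining leakage exactly, by averaging over a few unitaries on each segment.
Finally, we let one short key both select these unitaries and detect shifts.
The proof establishes existence and does not give efficient encoders or decoders.
\end{abstract}

\section{Introduction}

A deletion removes a qudit from an unknown position, and an insertion adds a qudit at an unknown position.
Shibayama and Ouyang \cite{SO} proved that a quantum code corrects $t$ deletions if and only if it corrects $t$ insertions of separable states, or any given mixture of $t$ such errors.
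Entangled insertions were later treated in \cite{BO,NSN}.
All these errors therefore have one common price, the least redundancy $N-\log_q\dim\cC$ of a $t$-deletion code $\cC$ on $N$ qudits.
We study this price when $t$ is fixed and $N$ grows.

The first quantum deletion codes \cite{NH} and the permutation-invariant codes \cite{Ouyang,SH} have low rate.
Higher rates come from attaching classical synchronization information \cite{LTY,MH}, or from partitioning a classical deletion code and taking one superposition over each part, as done by Hagiwara \cite{Hagiwara} and by Elimelech, Albert and Barg \cite{EAB}.
The partition method goes back to Knill, Laflamme and Viola \cite{KLV}, whose general existence theorem gives redundancy $4t\log_qN+O(1)$ for our problem.

For classical codes, Levenshtein \cite{Lev} placed the coefficient of $\log N$ in the optimal redundancy between $t$ and $2t$, and showed that it equals $1$ for $t=1$.
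For $t\ge2$ the coefficient $2t$ stood until 2026, when En Gad \cite{EnGad} lowered it to $2t-1$.
Explicit codes followed \cite{Explicit}.
In the quantum problem the value $2t$ is an obstacle in two ways.
There are of order $N^{2t}$ Knill-Laflamme (KL) conditions, so even a count of Gilbert-Varshamov type, which divides the dimension by the number of conditions, stops at $2t$.
Moreover, we show that the partition method cannot go below $2t$, however good the classical code is.

This paper reaches $2t-1$ with exact quantum codes.
A quantum code has to detect the shifts caused by the errors, and it also has to hide the encoded state from any $t$ local observations.
Each task has its own logarithmic cost, and our construction pays for both with the same qudits.
For this purpose the hiding operations must commute with shifts, so they are attached to markers in the data rather than to positions.
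The markers then become quantum information themselves, and most of the proof is spent on making their leakage exactly zero.

Several ideas come from earlier work.
Cutting a word at occurrences of a pattern is standard for classical deletion codes \cite{BGZ,SB}.
Hashing substring counts linearly and then coloring the surviving conflicts is En Gad's idea \cite{EnGad}, and Lemma \ref{lem:color} is a variant of his argument.
Approximate averaging by random unitaries is due to Hayden, Leung, Shor and Winter \cite{HLSW}.
We also use a finitely dependent process of Holroyd and Liggett \cite{HL}.

Section \ref{pre} fixes the notation and states our main theorem, Theorem \ref{thm:main}, and the lower bounds, Theorem \ref{thm:lower}.
Section \ref{elem} gives rules of calculation for products of Kraus operators.
Sections \ref{twirl}, \ref{ref} and \ref{seg} provide the unitaries, the state seen by the environment, and the segments.
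Section \ref{prf} proves the main theorem, Section \ref{low} proves the lower bounds, and Section \ref{conc} concludes.

\section{Preliminaries}\label{pre}

Let $[n]\coloneqq\{1,\dots,n\}$, $\cQ\coloneqq\{0,\dots,q-1\}$ and $\cH_n\coloneqq(\mathbb{C}^q)^{\otimes n}$, with basis $|x\rangle$, $x\in\cQ^n$.
We write $x_P$ for the restriction of a word to a set of positions, and $A_{y,x}\coloneqq\langle y|A|x\rangle$.
A factor of a word is a subword of consecutive symbols.
For an operator $A$ on $\mathbb{C}^h$, let $\tau(A)\coloneqq\Tr(A)/h$ and $\|A\|_2\coloneqq\tau(A^\dag A)^{1/2}$, and let $\|A\|$ be the operator norm.
The compression of $A$ to a subspace with projector $\Pi$ is $\Pi A\Pi$.
An expectation over a finite set is uniform.

\subsection{Kraus operators and deletion codes}

Let $D_{P,a}$ apply $\langle a|$ to the qudits at the positions $P$, and let $I_{P,a}\coloneqq D_{P,a}^\dag$.
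These span the Kraus operators of deletion and insertion channels \cite{SO}.

\begin{dfn}
An elementary operator of order $t$ on $\cH_n$ is a product $T=I_{P,a}D_{P',b}$ with $P,P'\subset[n]$ and $|P|=|P'|\le t$.
The span of these operators is denoted by $\cS_t^n$.
\end{dfn}

When no order is mentioned, it is $t$.
A $t$-deletion code is a subspace of $\cH_N$ that perfectly corrects every channel deleting $t$ qudits.
An elementary operator with $|P|<t$ is a sum of ones with $|P|=t$, so the KL conditions take the following form.

\begin{fact}[\cite{KL,SO}]\label{fact:kl}
A subspace $\cC\subset\cH_N$ is a $t$-deletion code if and only if every $A\in\cS_t^N$ has a scalar compression to $\cC$.
Such a code satisfies the KL conditions for $t_1$ separable insertions and $t_2$ deletions whenever $t_1+t_2=t$.
\end{fact}

\subsection{Results used from the literature}

\begin{fact}[Knill-Laflamme-Viola \cite{KLV}]\label{fact:klv}
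Let $\cS$ be an $m$-dimensional space of operators on $\mathbb{C}^h$ that contains $\Id$ and is closed under adjoints.
Then all elements of $\cS$ have scalar compressions to some common subspace of dimension at least $\lfloor h/(m(m+1))\rfloor$.
\end{fact}

\begin{fact}[Matrix Hoeffding inequality \cite{Tropp}]\label{fact:hoeff}
Let $X_1,\dots,X_R$ be independent Hermitian matrices of order $h$ with mean zero and norm at most $\Gamma$.
Their average has norm at least $\delta$ with probability at most $2h\exp(-R\delta^2/(8\Gamma^2))$.
\end{fact}

\begin{fact}[Holroyd-Liggett \cite{HL}]\label{fact:hl}
For each $t$ there are an integer $k_0$ and a stationary binary process $(\zeta_i)_{i\in\mathbb{Z}}$ with the following properties.
Almost surely $\zeta$ is a concatenation of the words $10^t$ and $10^{t+1}$, and $(\zeta_i)_{i\le0}$ is independent of $(\zeta_i)_{i>k_0}$.
\end{fact}

Fact \ref{fact:hl} is a case of their result that every non-lattice shift of finite type supports a stationary finitely dependent process.
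Our shift is non-lattice because $t+1$ and $t+2$ are coprime.

\subsection{Our main theorem}

\begin{thm}\label{thm:main}
Fix $q\ge2$, $t\ge1$ and $\varepsilon>0$.
For all sufficiently large $N$, there is a $t$-deletion code $\cC\subset\cH_N$ with
\[
N-\log_q\dim\cC\le(2t-1+\varepsilon)\log_qN.
\]
\end{thm}

A set $X\subset\cQ^N$ is a classical $t$-deletion code if no two of its words have a common subsequence of length $N-t$.

\begin{thm}\label{thm:lower}
Fix $q\ge2$ and $t\ge1$, and let $\cC\subset\cH_N$ be a $t$-deletion code.
\begin{itemize}
\item[1.] We have $\dim\cC\cdot\sum_{i=0}^t\binom{N+t}{i}(q-1)^i\le q^{N+t}$. Hence the redundancy is at least $t\log_qN-O(1)$.
\item[2.] If $\cC\subset\mathrm{span}\{|x\rangle:x\in X\}$ for a classical $t$-deletion code $X$, then the redundancy is at least $2t\log_qN-O(\log\log N)$.
\end{itemize}
\end{thm}

The encoder in Theorem \ref{thm:main} has the form $|\psi\rangle\mapsto2^{-b/2}\sum_{\theta\in\F_2^b}W_\theta|\psi\rangle\otimes|\theta_L\rangle$.
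Here each $W_\theta$ is an isometry into $\cH_n$, and the key $\theta$ is stored in a deletion code of length $N-n=O(\log N)$.
The task is to make $\E_\theta W_\theta^\dag TW_\theta$ a scalar for every elementary $T$, with about $n^{2t-1}$ keys.

In Sections \ref{elem} to \ref{prf}, $n$ is sufficiently large and constants may depend on $q,t,\varepsilon$.
We write $\plog$ for a quantity bounded by $(\log n)^{O(1)}$, and $\negl$ for a quantity bounded by $\exp(-\Omega(\log^2n))$, which we call negligible.
Thus $n^{O(1)}\negl=\negl$.
We set
\[
\lambda\coloneqq\lceil\log^2n\rceil,\qquad\kappa\coloneqq\lceil\log^3n\rceil,\qquad L\coloneqq\kappa^4,\qquad w\coloneqq\lceil2\log_qL\rceil+20t.
\]

\section{Lemmas on elementary operators}\label{elem}

For $T=I_{P,a}D_{P',b}$, let $\sigma$ be the increasing bijection from the complement of $P'$ to the complement of $P$.
The entry $T_{y,x}$ equals $1$ if
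\begin{equation}\label{eq:entry}
x_{P'}=b,\qquad y_P=a,\qquad x_i=y_{\sigma(i)}\ \text{ for all }i\notin P',
\end{equation}
and equals $0$ otherwise.
When (\ref{eq:entry}) holds, we write $y=Tx$.
We call $(i,\sigma(i))$ a matched pair and $\sigma(i)-i\in[-t,t]$ its offset.

\begin{lem}\label{lem:alg}
\begin{itemize}
\item[1.] The product of two elementary operators of order $t$ is zero or elementary of order $2t$.
\item[2.] An elementary operator on $\cH_{n_1+n_2}$ is a sum of tensor products of elementary operators on $\cH_{n_1}$ and $\cH_{n_2}$.
\end{itemize}
\end{lem}

\begin{proof}
For the first part, compose the two matchings.
At most $2t$ inputs and $2t$ outputs remain unmatched, and (\ref{eq:entry}) prescribes their symbols.
For the second part, sum over the symbols of the matched pairs that cross the cut.
These pairs all cross in the same direction.
Hence each side gains either no unmatched input or no unmatched output, and its order stays at most $t$.
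\end{proof}

A word is \emph{periodic} if it has a period at most $t$, and \emph{regular} if it has no periodic factor of length $10\lambda$.
For $\ell\le n$, all but a negligible fraction of $\cQ^\ell$ is regular.
Define
\[
\|A\|_\reg\coloneqq\max\{|A_{x,x}|:x\text{ regular}\}.
\]
A \emph{strand} of $T$ is a maximal interval of matched inputs with constant offset.
There are at most $2t+1$ strands.
We call $T$ \emph{short} if every strand of nonzero offset has length at most $20\lambda$.
A position is \emph{active} if $\sigma$ does not fix it, and $T$ is the identity on the other qudits.
We often use two observations.
The active positions of a short operator lie in at most $3t+1$ intervals of length at most $20\lambda$.
If $T$ is not short, then $T_{x,x}=0$ for every regular $x$.

A diagonal entry can be large on very few words, for instance on words with a long run.
The next lemma shows that in this case many other entries are large too.
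For $\kappa\le\ell\le L$, divide $[\ell]$ into intervals of lengths between $w$ and $2w$, called \emph{cells}.
A word is \emph{rigid} if it has no period at most $2t$.

\begin{dfn}
A probe is a pair $(T,\Omega)$ of the following kind.
The set $\Omega\subset\cQ^\ell$ is obtained by fixing the symbols in at most $3t$ cells and letting every other cell range over all rigid words.
The operator $T$ is elementary and short, and $Tx$ is defined for all $x\in\Omega$.
\end{dfn}

There are $\plog$ probes.
A random cell fails to be rigid with probability $O(L^{-2})$, so $|\Omega|\ge q^\ell/\plog$.

\begin{lem}\label{lem:probe}
Let $\kappa\le\ell\le L$ and $A\in\cS_t^\ell$.
\begin{itemize}
\item[1.] For every probe, $\max_{x\in\Omega}|A_{Tx,x}|^2\le\plog\cdot\E_{x\in\Omega}|A_{Tx,x}|^2$.
\item[2.] $\|A\|_\reg\le\plog\cdot\max_{(T,\Omega)}\max_{x\in\Omega}|A_{Tx,x}|$.
\end{itemize}
\end{lem}

\begin{proof}
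Call a cell $J$ clean for an elementary operator of order $2t$ if it meets neither $P$ nor $P'$.
A clean cell has an offset $e$ such that the matched pairs in $J\times J$ are exactly the pairs $(i,i+e)\in J\times J$.
The other conditions in (\ref{eq:entry}) see only the first and last $|e|$ positions of $J$.

For part 1, note that $A_{Tx,x}=(T^\dag A)_{x,x}$ and $T^\dag A\in\cS_{2t}^\ell$.
Consider an elementary operator of order $2t$.
If some clean cell that is not fixed in $\Omega$ has nonzero offset, its diagonal vanishes on $\Omega$ by rigidity.
Otherwise its diagonal on $\Omega$ depends only on the cells that are not clean.
Hence $x\mapsto A_{Tx,x}$ lies in the span of the functions of at most $4t$ cells.
This space has dimension $d=\plog$, and it is invariant under permuting the values of each cell.
These permutations act transitively on $\Omega$.
An orthonormal basis $f_1,\dots,f_d$ therefore satisfies $\sum_i|f_i(x)|^2=d$ for every $x$, and the Cauchy-Schwarz inequality proves part 1.

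For part 2, fix a regular word $x$.
For each cell $J$, let $\Delta_J$ be the set of $d\in[-t,t]$ such that $x_i=x_{i+d}$ whenever $i,i+d\in J$.
If $x_J$ is rigid, then $\Delta_J=\{0\}$, and we put $u_J=v_J^0=x_J$.
Otherwise let $m$ be the middle position of $J$.
Obtain $u_J$ from $x_J$ by adding $1$ modulo $q$ at position $m$, and for $d\in\Delta_J$ obtain $v_J^d$ by adding $1$ at position $m+d$.

In the second case $x_J$ has a period $p\le2t$.
Suppose that a shift by $e$, with $|e|\le2t$, matches $u_J$ with itself or with $v_J^d$.
The first third of $J$ is unchanged, so $x_i=x_{i+e}$ holds for $p$ consecutive values of $i$, and hence throughout $J$.
The shift must then match the two changed positions.
Thus $u_J$ is rigid, and a shift by $e$ matches $u_J$ with $v_J^d$ if and only if $e=d$.

Put $R_J\coloneqq|x_J\rangle\langle x_J|$ and $R'_J\coloneqq\sum_{d\in\Delta_J}|u_J\rangle\langle v_J^d|$.
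By the last paragraph, an elementary operator for which $J$ is clean has zero partial trace against $R_J-R'_J$.
At most $2t$ cells are not clean, so
\[
A_{x,x}=\sum_{|G|\le2t}\Tr\Bigl(A\bigotimes_{J\in G}(R_J-R'_J)\otimes\bigotimes_{J\notin G}R'_J\Bigr),
\]
where $G$ runs over sets of cells.
Expanding the differences gives $\plog$ terms $\pm\sum_yA_{y,x'}$.
In each term, $x'$ equals $x_J$ on at most $2t$ cells and $u_J$ on the rest.
The words $y$ are distinct, and they equal $x_J$ on the former cells and some $v_J^d$ on the rest.

If $A_{y,x'}\ne0$, then $y=Tx'$ for an elementary $T$, so each sum has only $\plog$ nonzero entries.
It remains to see that $T$ is short, since then $x'$ belongs to a probe with this $T$.
Take a strand of offset $e\ne0$.
Every cell $J$ inside it has $e\in\Delta_J$, and the symbols near the ends of cells are unchanged.
So $x$ has period $|e|$ on the union of these cells.
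The strand therefore has length at most $10\lambda+4w\le20\lambda$.
\end{proof}

\section{Exact averaging by few unitaries}\label{twirl}

Random unitaries average a traceless operator approximately to zero.
Here we make the average exact, and we allow any small traceless target.

\begin{lem}\label{lem:four}
Let $Z$ be a traceless Hermitian unitary on $\mathbb{C}^{2k}$.
Every traceless Hermitian $Y$ with $\|Y\|\le1/2$ is the average of four unitary conjugates of $Z$.
\end{lem}

\begin{proof}
Order the eigenvalues of $Y$ so that each has sign opposite to the sum of the earlier ones.
Then the partial sums satisfy $|s_i|\le1/2$ and $s_{2k}=0$.
In this eigenbasis, with cyclic indices, $Y=\sum_is_i(|i\rangle\langle i|-|i+1\rangle\langle i+1|)$.
On the $i$th plane take the two matrices
\[
\begin{pmatrix}2s_i&\pm\sqrt{1-4s_i^2}\\ \pm\sqrt{1-4s_i^2}&-2s_i\end{pmatrix},
\]
which have eigenvalues $1$ and $-1$.
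For each sign, form the direct sum over odd $i$ and the direct sum over even $i$.
These four operators add up to $4Y$.
\end{proof}

\begin{lem}\label{lem:twirl}
There is an absolute constant $c_0$ with the following property.
Let $A_1,\dots,A_m$ be traceless Hermitian operators on $\mathbb{C}^h$ with $\tau(A_iA_j)=\delta_{i,j}$.
Suppose that $\|A\|\le\Gamma\|A\|_2$ on their real span, and that $h\ge M\coloneqq(2m\Gamma)^{c_0}$.
Let $Y_1,\dots,Y_m$ be traceless Hermitian with $\|Y_i\|\le1/M$.
Then for every power of two $R\ge M\log h$ there are unitaries $U_1,\dots,U_R$ with $\E_rU_r^\dag A_iU_r=Y_i$ for all $i$.
\end{lem}

\begin{proof}
Put $\eta\coloneqq1/(4\Gamma)$ and $k\coloneqq\lfloor h/(32m^2\Gamma^2)\rfloor$.
For a unit vector $v$, let $\mu(v)\coloneqq(\langle v|A_i|v\rangle)_i\in\mathbb{R}^m$.

\emph{Step 1: subspaces on which the $A_i$ are separated.}
Let $B$ be in the real span, with $\|B\|_2=1$.
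Then $\tau(|B|)\ge1/\Gamma$, so the negative part of $B$ has normalized trace at least $2\eta$.
Hence $B$ has at least $h/(4\Gamma^2)$ eigenvalues that are at most $-\eta$.

We choose $2mk$ unit vectors in turn.
Each is to be orthogonal to $v'$ and to all $A_iv'$ for every earlier vector $v'$, and to have a prescribed value $\mu(v)=p$ with $|p|=\eta$.
As in B\'ar\'any's argument \cite{Barany}, let $v$ minimize $|\mu(v)-p|$ under the orthogonality constraints, and suppose that $y\coloneqq\mu(v)-p\ne0$.
Together with orthogonality to $v$ and all $A_iv$, there are at most $2mk(m+1)\le h/(8\Gamma^2)$ constraints.
Taking $B=\sum_iy_iA_i/|y|$, we find a unit vector $u$ that satisfies them and has $y\cdot(\mu(u)-p)\le0$.
Then
\[
\mu(\sqrt{1-s}\,v+\sqrt s\,u)-p=(1-s)y+s(\mu(u)-p)
\]
is shorter than $y$ for small $s>0$, a contradiction.

Prescribe each of the $2m$ values $\pm\eta e_i$ exactly $k$ times, where $e_i$ is the $i$th unit vector of $\mathbb{R}^m$.
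We obtain orthogonal subspaces $\mathcal{W}_1,\dots,\mathcal{W}_m$ of dimension $2k$.
The compression of $A_i$ to their sum $\mathcal{W}$ is $\eta Z_i$, where $Z_i$ is a traceless Hermitian unitary on $\mathcal{W}_i$ and vanishes on the other summands.

\emph{Step 2: making the rest small.}
Let $g\coloneqq\lceil h/k\rceil\le65m^2\Gamma^2$, let $G$ be the least power of two with $G\ge mg^2$, and put $\delta\coloneqq\eta/(20G)$.
Averaging over $\Id$ and the reflection in $\mathcal{W}$ removes the blocks between $\mathcal{W}$ and $\mathcal{W}^\perp$.
The block of $A_i$ on $\mathcal{W}^\perp$ is traceless and has norm at most $\Gamma$.
Apply Fact \ref{fact:hoeff} to Haar unitaries on $\mathcal{W}^\perp$.
For a power of two $R_0=O(\Gamma^2\delta^{-2}\log(2mh))$, a further average over $R_0$ unitaries turns every $A_i$ into $\eta Z_i+A'_i$.
Here $A'_i$ is traceless, is supported on $\mathcal{W}^\perp$, and has norm at most $\delta$.

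\emph{Step 3: exact correction.}
Split $\mathbb{C}^h$ into $g$ orthogonal subspaces of dimension at most $k$, with projectors $\Pi_1,\dots,\Pi_g$ and $\Tr\,\Pi_1=k$.
Identify the triples $(i,\alpha,\beta)$, where $i\in[m]$ and $1\le\alpha<\beta\le g$, with distinct indices $j\in[G]$.
For such an index let $V_j$ be a unitary taking the range of $\Pi_\alpha+\Pi_\beta$ into $\mathcal{W}_i$.
For the other indices let $V_j=\Id$.
If $c_0$ is large, the traceless operator $F_i\coloneqq Y_i-\E_jV_j^\dag A'_iV_j$ has norm at most $2\delta$.

We write $F_i=\sum_{\alpha<\beta}F_{i,\alpha,\beta}$ as follows.
Give $\Pi_\alpha F_i\Pi_\beta+\Pi_\beta F_i\Pi_\alpha$ to the pair $(\alpha,\beta)$.
For each $\beta\in[g]$, give $\Pi_\beta F_i\Pi_\beta-k^{-1}\Tr(\Pi_\beta F_i)\Pi_1$ to the pair $(1,\max\{\beta,2\})$.
Each $F_{i,\alpha,\beta}$ is traceless and Hermitian, is supported on the range of $\Pi_\alpha+\Pi_\beta$, and has norm at most $10\delta=\eta/(2G)$.

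For each $j$, Lemma \ref{lem:four} gives four unitaries that preserve every $\mathcal{W}_i$, equal $\Id$ on $\mathcal{W}^\perp$, and act as follows.
They average $\eta Z_i$ to $GV_jF_{i,\alpha,\beta}V_j^\dag$ if $j=(i,\alpha,\beta)$, and to zero for all other $i$.
We then conjugate by $V_j$ and average over $j$.
This sends $\eta Z_i+A'_i$ to $F_i+\E_jV_j^\dag A'_iV_j=Y_i$.

In total we used $8R_0G$ unitaries.
This is a power of two, and it is at most $M\log h$ for large $c_0$.
Repeating the family gives every larger power of two.
\end{proof}

\section{A reference state that splits at any cuts}\label{ref}

We now choose the scalars in the KL conditions.
They must not depend on where the segments begin, and they must vanish on long shifts, which move the markers.
The normalized trace fails the second requirement, so we modify the uniform distribution slightly.

Let $(\xi_i)_{i\in\mathbb{Z}}$ be independent and uniform on $\cQ$, and let $\zeta$ be an independent process from Fact \ref{fact:hl}.
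Call $i$ flagged if a periodic factor of $\xi$ of length $\lambda$ ends in $[i-\lambda,i-1]$.
Put $z_i\coloneqq\zeta_i$ if $i$ is flagged and $z_i\coloneqq\xi_i$ otherwise.
The process $z$ is stationary and has the following properties.
\begin{itemize}
\item[(a)] $(z_i)_{i\le0}$ is independent of $(z_i)_{i>2\lambda}$.
\item[(b)] $(z_i)_{i\le0}$ is independent of $(\xi_i)_{i>0}$, and $\Pr(z_i\ne\xi_i)=\negl$.
\item[(c)] Almost surely $z$ has no periodic factor of length $4\lambda$.
\end{itemize}
Only (c) needs an argument.
Flagged positions form intervals of length at least $\lambda$.
So a window of length $4\lambda$ contains $\lambda$ consecutive flagged positions or $\lambda+1$ consecutive unflagged ones.
In the first case it contains $10^t$ and is not periodic.
In the second case periodicity would flag the last of these positions.

For an operator $A$ on $\cH_\ell$, let $f_A(x)\coloneqq A_{x,x}$ and
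\[
\gamma_\ell(A)\coloneqq\E f_A(z_{[\ell]}).
\]
This state is not a product state.
On elementary operators, however, it is an average of products, with one small independent key at each cut.

\begin{lem}\label{lem:split}
There are a set $\mathcal{B}$, whose size is a power of two and is $\plog$, and linear functionals $g_\ell^{\beta,\beta'}$ on $\cS_t^\ell$ for $\kappa\le\ell\le L$ and $\beta,\beta'\in\mathcal{B}$, with the following properties.
\begin{itemize}
\item[1.] Each functional is real on Hermitian operators, takes the value $1$ on $\Id$, and satisfies $|g_\ell^{\beta,\beta'}(A)-\gamma_\ell(A)|\le\negl\cdot\|A\|_\reg$.
\item[2.] If $n=\ell_1+\dots+\ell_J$ with $\kappa\le\ell_j\le L$, and $A\in\cS_t^n$, then
\[
\E_{\beta_0,\dots,\beta_J}\bigl(g_{\ell_1}^{\beta_0,\beta_1}\otimes\dots\otimes g_{\ell_J}^{\beta_{J-1},\beta_J}\bigr)(A)=\gamma_n(A).
\]
\end{itemize}
\end{lem}

\begin{proof}
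\emph{Step 1: a matrix product formula.}
This step follows the construction of observable operator models \cite{Jaeger}.
Let $\mathcal{F}_e$ be generated by $(z_i)_{i\le e}$.
Let $\mathcal{V}$ be the real span of $\E[f_T(z_{[\kappa]})\mid\mathcal{F}_0]$ over elementary $T$ on $\cH_\kappa$.
It has an $L^2$-orthonormal basis $v_0=1,v_1,\dots,v_r$ with $r=\plog$.

Let $T$ be elementary on $\cH_\ell$ with $\ell\ge\kappa$, and let $f'$ be a bounded function of $(z_i)_{i>\ell}$.
We claim that $\E[f_T(z_{[\ell]})f'\mid\mathcal{F}_0]\in\mathcal{V}$.
If $T$ is not short, this is zero by (c).
Otherwise $[\kappa]$ contains $2\lambda$ consecutive inactive positions, across which $T=T_1\otimes\Id\otimes T_2$.
By (a), the conditional expectation is then a constant times that of $f_{T_1}$, which proves the claim.

Let $v_i^e$ be the translate of $v_i$ by $e$, and define
\[
M_\ell^{i,i'}(A)\coloneqq\E\bigl[v_i\,f_A(z_{[\ell]})\,v_{i'}^\ell\bigr].
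\]
Let $T_j$ be elementary on $\cH_{\ell_j}$, let $e_j\coloneqq\ell_1+\dots+\ell_j$, and let $f_j$ be $f_{T_j}$ evaluated on the positions $(e_{j-1},e_j]$.
By the claim we may expand $\E[f_{j+1}\cdots f_J\mid\mathcal{F}_{e_j}]$ in the basis $v_{i'}^{e_j}$.
This gives
\[
\E[v_i^{e_{j-1}}f_j\cdots f_J]=\sum_{i'}M_{\ell_j}^{i,i'}(T_j)\,\E[v_{i'}^{e_j}f_{j+1}\cdots f_J],
\]
and therefore
\begin{equation}\label{eq:mps}
\gamma_n(T_1\otimes\dots\otimes T_J)=\bigl(M_{\ell_1}(T_1)\cdots M_{\ell_J}(T_J)\bigr)^{0,0}.
\end{equation}

\emph{Step 2: the size of the entries.}
We have $M_\ell^{0,0}=\gamma_\ell$ and $|M_\ell^{0,i'}(A)|\le\|A\|_\reg$.
Write $v_{i'}^\ell=\E[G\mid\mathcal{F}_\ell]$, where $G$ is a bounded function of $(z_i)_{i>\ell}$.
Then (a) gives $M_\ell^{i,i'}(\Id)=\delta_{i,0}\delta_{i',0}$.
We show that, for some negligible $\rho>0$,
\begin{equation}\label{eq:small}
|M_\ell^{i,i'}(A)|\le\rho^2\|A\|_\reg\qquad(i\ge1).
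\end{equation}

First let $f$ be a function on $\cQ^\ell$ that ignores some window of $2\lambda$ positions.
Let $z^-$ and $z^+$ be the parts of $z_{[\ell]}$ before and after the window, and define $\xi^-$ likewise.
Replacing $v_{i'}^\ell$ by $G$, using (a), and replacing it back, we get
\[
\E[v_i\,f(z^-,z^+)\,v_{i'}^\ell]=\sum_{x^-,x^+}f(x^-,x^+)\,\E[v_i1_{z^-=x^-}]\,\E[v_{i'}^\ell1_{z^+=x^+}].
\]
The absolute values of the last factors sum to at most $1$.
By (b), $\E[v_i1_{\xi^-=x^-}]=0$, so
\[
\sum_{x^-}\bigl|\E[v_i1_{z^-=x^-}]\bigr|\le2\,\E[|v_i|1_{z^-\ne\xi^-}]\le2\Pr(z^-\ne\xi^-)^{1/2}=\negl.
\]
Thus the expectation is at most $\negl\cdot\max|f(x^-,x^+)|$ in absolute value, where $x^\pm$ have no periodic factor of length $4\lambda$.

Now fix $3t+2$ windows of length $2\lambda$ in $[\kappa]$, more than $20\lambda$ apart.
Let $O_k$ act on functions by substituting zeros in the $k$th window.
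If we zero some of the windows in a word whose remaining pieces have no periodic factor of length $4\lambda$, the result is regular.
Hence $\prod_k(1-O_k)f_T$ vanishes at $z_{[\ell]}$ when $T$ is not short.
It also vanishes when $T$ is short, because some window has no active position.
So almost surely
\[
f_A(z_{[\ell]})=\sum_{S\ne\emptyset}(-1)^{|S|+1}\Bigl(\prod_{k\in S}O_kf_A\Bigr)(z_{[\ell]}).
\]
Each of these $O(1)$ functions ignores a window and is bounded by $\|A\|_\reg$ on the pairs $(x^-,x^+)$ above.
This proves (\ref{eq:small}).

\emph{Step 3: the keys.}
Let $\mathcal{B}$ be the smallest binary vector space with more than $r$ elements, and let $\chi_0=1,\chi_1,\dots,\chi_r$ be distinct characters of it.
Put $\rho_0=1$ and $\rho_i=\rho$ for $i\ge1$, and define
\[
g_\ell^{\beta,\beta'}\coloneqq\sum_{i,i'}\chi_i(\beta)\chi_{i'}(\beta')\,\rho_i^{-1}\rho_{i'}\,M_\ell^{i,i'}.
\]
Every term except $M_\ell^{0,0}$ is bounded by $\rho\|A\|_\reg$ and vanishes on $\Id$, which gives part 1.
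Part 2 follows from orthogonality of characters, Equation (\ref{eq:mps}) and Lemma \ref{lem:alg}.
\end{proof}

\section{Self-synchronizing segments}\label{seg}

A fixed marker would be visible in a deleted qudit.
We therefore read markers through a random function of long factors.

\subsection{Markers and parsings}

Let $c:\cQ^\kappa\to\{0,1\}$.
The \emph{color word} $c(x)$ of $x\in\cQ^\ell$ lists the values of $c$ on the $\ell-\kappa+1$ factors of $x$ of length $\kappa$.
A \emph{marker} is a factor of a binary word of the form
\[
1\,0^{\kappa-1}\,1\ *^{\kappa-1}\ 0^\kappa,
\]
where the stars are arbitrary.
Two markers never overlap.
Indeed, for a shift in $[1,\kappa-1]$ or $[2\kappa,3\kappa-1]$, the first $1$ of the later marker meets a $0$ of the earlier one.
For a shift in $[\kappa,2\kappa-1]$, the second $1$ does.

A binary word is \emph{closed} if it begins with $0^\kappa$ and ends with $10^{\kappa-1}1$.
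It is \emph{valid} if it is closed and contains no marker.
Since $c(xx')=c(x)*^{\kappa-1}c(x')$, joining two words with closed color words creates a marker at the junction.
Hence a word with a closed color word is, in exactly one way, a concatenation of words with valid color words.
We call these words its \emph{segments}, their endpoints its \emph{cuts}, and the sequence $\varphi=(\ell_1,\dots,\ell_J)$ of their lengths its \emph{parsing}.
Segments have length at least $3\kappa$.
Whether an interior point is a cut depends only on the $2\kappa$ symbols on each side.

Let $\alpha_\ell$ be the probability that $\ell-\kappa+1$ independent bits of mean $1/\kappa$ form a valid word.
Call $\ell$ \emph{admissible} if $\alpha_\ell\ge n^{-3}$.
Put
\[
p_0\coloneqq\kappa^{-2}(1-1/\kappa)^{2\kappa-1}=\Theta(\kappa^{-2}).
\]
This is the probability of a marker at a given place, and also the probability that a long word is closed.
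We have $\alpha_\ell\le p_0=\alpha_{3\kappa}$.
Considering disjoint places for a marker gives $\alpha_\ell\le\exp(-\Omega(\kappa))$ for $\ell>L$, so admissible lengths lie in $[3\kappa,L]$.

Pad a parsing on the left by setting $\ell_j\coloneqq j$ for $-\kappa<j\le0$.
The \emph{context} of the cut $j\in\{0,\dots,J\}$ is $u_j\coloneqq(\ell_{j-\kappa+1},\dots,\ell_j)$, and $\Sp(\varphi)$ is the set of contexts.
The cut $j$ is an \emph{anchor} if $j=0$, or if the letter $3\kappa$ occurs in $u_j$ at the last place and nowhere else.
Anchors other than $0$ are at least $\kappa$ cuts apart.

\begin{dfn}
A parsing is typical if its lengths are admissible, its padded sequence has no repeated factor of length $\lambda$, and any $L$ consecutive cuts include an anchor.
The set of typical parsings of total length $n$ is denoted by $\Phi$.
\end{dfn}

A typical parsing is determined by $\Sp(\varphi)$, because each context overlaps at most one possible successor in $\kappa-1$ letters.

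\begin{lem}\label{lem:typ}
$\sum_{\varphi\in\Phi}\prod_j\alpha_{\ell_j}\ge p_0/2$.
\end{lem}

\begin{proof}
By unique factorization, the sum over all parsings of total length $n$ is $p_0$.
Next, in an infinite sequence of independent bits of mean $1/\kappa$, consider the event that the first $\ell-\kappa+1$ bits are valid and the bits $\ell+1,\dots,\ell+\kappa$ vanish.
These events are disjoint for different $\ell$, have probability $\alpha_\ell(1-1/\kappa)^\kappa$, and force the first $\kappa$ bits to vanish.
Hence $\sum_\ell\alpha_\ell\le1$.

Draw $n$ independent letters with law $(\alpha_\ell)$, giving any remaining mass to $\infty$.
Then $\prod_j\alpha_{\ell_j}$ is the probability that the letters begin with $\varphi$, and these events are disjoint.
An inadmissible letter at most $n$ occurs with probability at most $1/n$.
A repeated factor of $\lambda$ finite letters occurs with probability at most $n^2p_0^\lambda$.
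Each block of $\kappa$ letters ends in an anchor with probability at least $p_0/2$, so the anchor condition fails with probability at most $n\exp(-\Omega(\kappa))$.
The total is $o(p_0)$.
\end{proof}

\subsection{The choice of the colors}

Let $X_\ell$ be the set of regular words of length $\ell$ with valid color word.
Let $X_\varphi\coloneqq X_{\ell_1}\times\dots\times X_{\ell_J}\subset\cQ^n$.
The sets $X_\varphi$ are disjoint.

\begin{lem}\label{lem:colors}
There is a function $c$ such that $\sum_{\varphi\in\Phi}|X_\varphi|\ge q^n/\plog$ and the following hold for every admissible $\ell$.
\begin{itemize}
\item[1.] $|X_\ell|=(1+o(1))\alpha_\ell q^\ell$, and $|\E_{x\in X_\ell}A_{x,x}-\gamma_\ell(A)|\le\negl\cdot\|A\|_\reg$ for all Hermitian $A\in\cS_t^\ell$.
\item[2.] There is a symmetric set $E_\ell\subset X_\ell\times X_\ell$ of pairs $(Tx,x)$ with $T$ elementary, containing the diagonal, such that for all Hermitian $A\in\cS_t^\ell$,
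\[
\|A\|_\reg^2+\max_{(y,x)\in E_\ell}|A_{y,x}|^2\le\frac{\plog}{|X_\ell|}\sum_{(y,x)\in E_\ell}|A_{y,x}|^2.
\]
\end{itemize}
\end{lem}

\begin{proof}
Choose the values of $c$ independently, with mean $1/\kappa$.
Let $(T,\Omega)$ be a probe, or let $T=\Id$ and let $\Omega$ be the set of regular words.
For $x\in\Omega$, let $Y(x)$ indicate that $x$ and $Tx$ both lie in $X_\ell$.

\emph{Step 1: the mean of $Y(x)$.}
The words $x$ and $Tx$ agree outside $O(\lambda)$ fixed positions.
If two of their length-$\kappa$ factors with different starting points are equal, then at least $\kappa/2$ symbols of $x$ equal specified earlier symbols.
Since $|\Omega|\ge q^\ell/\plog$, this happens for a negligible fraction of $\Omega$.
Since $T$ is injective on $\Omega$, the same is true of the event that $x$ or $Tx$ is not regular.

Fix $x$ outside these exceptions.
Then $c(x)$ is valid with probability $\alpha_\ell$.
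The word $c(Tx)$ is obtained from $c(x)$ by resampling a set $S$ of positions, and $S$ is covered by $O(1)$ disjoint intervals of length at most $\kappa/2$.
Given a valid $c(x)$, consider the following outcome of the resampling.
In each interval, keep the first and last of the ones that lie in $S$, and make all other positions of $S$ zero.
Every new zero has ones on both sides within an interval of length $\kappa/2$.
So no marker is created, and the two final ones are kept.
This outcome is valid and has probability at least $\kappa^{-O(1)}(1-1/\kappa)^{O(\kappa)}$.
Thus $\E_cY(x)\ge\alpha_\ell/\plog$, and $\E_cY(x)=\alpha_\ell$ when $T=\Id$.

\emph{Step 2: concentration.}
Take independent $x,x'\in\Omega$.
Except with negligible probability, no length-$\kappa$ factor of $x$ or $Tx$ occurs in $x'$ or $Tx'$, and then $Y(x)$ and $Y(x')$ are independent.
So for fixed $f:\Omega\to[-1,1]$, the variance of $\E_xf(x)Y(x)$ is negligible.

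Consider the real span of the functions $|A_{Tx,x}|^2$ for a probe, or of the diagonals of Hermitian $A$ in the remaining case.
It has dimension $\plog$.
By Auerbach's lemma it has a basis of functions bounded by $1$ in which the coefficients of any $f$ are at most $\max|f|$.
Apply Chebyshev's inequality to these bases.
With probability $1-\negl$,
\begin{equation}\label{eq:conc}
\bigl|\E_xf(x)(Y(x)-\E_cY(x))\bigr|\le\negl\cdot\max|f|
\end{equation}
holds for all admissible $\ell$, all $(T,\Omega)$ and all $f$ in the corresponding span.

A regular $x\in\cQ^n$ with distinct factors of length $\kappa$ lies in $X_\varphi$ with probability $\prod_j\alpha_{\ell_j}$.
By Lemma \ref{lem:typ}, the variable $q^{-n}\sum_{\varphi\in\Phi}|X_\varphi|\in[0,1]$ has mean at least $p_0/3$.
We can therefore fix $c$ for which it is at least $p_0/4$ and (\ref{eq:conc}) holds.

\emph{Step 3: the two properties.}
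Take $T=\Id$ and recall that $\alpha_\ell\ge n^{-3}$.
Then (\ref{eq:conc}) gives the size of $X_\ell$.
It also shows that the averages of $A_{x,x}$ over $X_\ell$ and over all regular words differ by $\negl\cdot\|A\|_\reg$.
By (b) and (c) of Section \ref{ref}, the same bound holds between the latter average and $\gamma_\ell(A)$.
This proves part 1.

Let $E_\ell$ consist of the diagonal, the pairs $(Tx,x)\in X_\ell\times X_\ell$ with $x\in\Omega$ for some probe $(T,\Omega)$, and their transposes.
Let $\mu$ be the maximum of $|A_{Tx,x}|$ over all probes and all $x\in\Omega$.
By Lemma \ref{lem:probe}, the left side in part 2 is at most $\plog\cdot\mu^2$.
For a probe attaining $\mu$, the same lemma, Step 1 and (\ref{eq:conc}) give
\[
\sum_{(y,x)\in E_\ell}|A_{y,x}|^2\ge|\Omega|\,\E_x|A_{Tx,x}|^2Y(x)\ge|\Omega|\Bigl(\frac{\alpha_\ell}{\plog}-\negl\Bigr)\mu^2\ge\frac{|X_\ell|\mu^2}{\plog}.\qedhere
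\]
\end{proof}

Fix this function $c$.
For each admissible $\ell$, fix a subspace $V_\ell$ of $\mathrm{span}\,X_\ell$ of codimension $\lfloor|X_\ell|/n^2\rfloor$.

\begin{lem}\label{lem:segment}
There is a power of two $R$, with $L\le R\le\plog$, such that the following holds.
For every admissible $\ell$ and all $\beta,\beta'\in\mathcal{B}$, there are unitaries $U_{\ell,r}^{\beta,\beta'}$, $r\in[R]$, on $\mathrm{span}\,X_\ell$ satisfying
\[
\E_r\langle\psi'|(U_{\ell,r}^{\beta,\beta'})^\dag A\,U_{\ell,r}^{\beta,\beta'}|\psi\rangle=g_\ell^{\beta,\beta'}(A)\langle\psi'|\psi\rangle
\qquad(A\in\cS_t^\ell,\ \psi,\psi'\in V_\ell).
\]
\end{lem}

\begin{proof}
We first erase the entries outside $E_\ell$.
Join distinct $x,y\in X_\ell$ if $y=Tx$ for an elementary $T$.
This graph has maximum degree $d=\plog$.
Let $\Lambda$ be the least power of two above $2d$, and partition the edges in $E_\ell$ into $\Lambda$ matchings.
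For each matching, contract its edges and color the resulting graph greedily.
This gives a coloring $\pi:X_\ell\to\mathbb{Z}_\Lambda$ in which adjacent words have equal colors exactly when they are matched.
Average over the matchings and over the diagonal unitaries $|x\rangle\mapsto\omega^{k\pi(x)}|x\rangle$, where $k\in\mathbb{Z}_\Lambda$ and $\omega$ is a primitive $\Lambda$th root of unity.
The compression of $A$ becomes an operator $\tilde A$.
It has the same diagonal, has entries $A_{y,x}/\Lambda$ on the rest of $E_\ell$, and vanishes elsewhere.

For Hermitian $A$, Lemma \ref{lem:colors} gives
\[
\|\tilde A\|\le(d+1)\max_{E_\ell}|A_{y,x}|\le\plog\cdot\|\tilde A\|_2,\qquad\|A\|_\reg\le\plog\cdot\|\tilde A\|_2.
\]
Write $g=g_\ell^{\beta,\beta'}$.
Lemmas \ref{lem:split} and \ref{lem:colors} then give $|g(A)-\tau(\tilde A)|\le\negl\cdot\|\tilde A\|_2$.
In particular $g(A)$ depends only on $\tilde A$, and we regard $g$ as a functional of $\tilde A$.

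Let $\Id,A_1,\dots,A_m$ be a Hermitian orthonormal basis of the space of all $\tilde A$.
Then $m=\plog$, and each $g(A_i)$ is negligible.
Let $\Pi$ project onto the orthogonal complement of $V_\ell$ in $\mathrm{span}\,X_\ell$, and put
\[
Y_i\coloneqq g(A_i)\bigl(\Id-\Pi/\tau(\Pi)\bigr).
\]
This operator is traceless, has norm $O(n^2)\negl$, and has compression $g(A_i)$ to $V_\ell$.
Since $\log|X_\ell|=\plog$, Lemma \ref{lem:twirl} averages every $A_i$ to $Y_i$ with $\plog$ unitaries.
Compose the two averages, and repeat each family to reach a common size $R$.
\end{proof}

\section{Proof of the main theorem}\label{prf}

\subsection{Keys attached to contexts}

For $\varphi\in\Phi$, let $V_\varphi\coloneqq\bigotimes_jV_{\ell_j}$.
Then $\dim V_\varphi\ge|X_\varphi|/2$.
Identify $\mathcal{B}\times[R]$ with a field $\F_{2^a}$, and fix distinct elements $\omega_0,\dots,\omega_{L-1}$ of it.

A \emph{key assignment} $k$ gives to every word $u$ of length $\kappa$ over $\{1-\kappa,\dots,L\}$ a sign bit $s_u$ and a polynomial $p_u$ over $\F_{2^a}$ of degree less than $12t$.
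We regard $k$ as a binary vector.
Each polynomial occupies $O(\log\log n)$ bits.

Given $\varphi\in\Phi$, let $j^*$ be the last anchor at or before the cut $j$.
The key of this cut is $(\beta_j,r_j)\coloneqq p_{u_{j^*}}(\omega_{j-j^*})$.
For uniform $k$, the keys of any $12t$ cuts are independent and uniform, because different anchors have different contexts.
Define an isometry $V_\varphi\to\mathrm{span}\,X_\varphi$ by
\[
W_\varphi(k)\coloneqq(-1)^{\sum_{u\in\Sp(\varphi)}s_u}\bigotimes_{j=1}^JU_{\ell_j,r_j}^{\beta_{j-1},\beta_j}\Big|_{V_{\ell_j}}.
\]
For an elementary $T$ on $\cH_n$ and $\varphi,\varphi'\in\Phi$, put
\[
\Psi_{T,\varphi',\varphi}(k)\coloneqq W_{\varphi'}(k)^\dag\,T\,W_\varphi(k).
\]
A \emph{frequency} of this function is a binary vector $\nu$ such that $(-1)^{\nu\cdot k}$ occurs in its Fourier expansion.
The coordinates of $\nu$ at the sign bits form its \emph{sign part}, which is always $1_{\Sp(\varphi)}+1_{\Sp(\varphi')}$.
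This is nonzero when $\varphi\ne\varphi'$.

\begin{lem}\label{lem:local}
Suppose that $\Psi=\Psi_{T,\varphi',\varphi}$ is not identically zero.
Then
\[
\varphi=A_0B_1A_1\cdots B_sA_s,\qquad\varphi'=A_0B'_1A_1\cdots B'_sA_s,
\]
where $s\le2t$ and the blocks $B_i,B'_i$ are nonempty and have $O(1)$ letters.
Apart from the sign bits, $\Psi$ depends only on the polynomials of $O(1)$ anchors of $\varphi$ or $\varphi'$, each within $2L$ cuts of a block.
If $\varphi=\varphi'$, then $s\le t$.
Moreover, for every elementary $T$ and every $\varphi\in\Phi$,
\begin{equation}\label{eq:diag}
\E_k\Psi_{T,\varphi,\varphi}(k)=\gamma_n(T)\,\Id.
\end{equation}
\end{lem}

\begin{proof}
There are $x\in X_\varphi$ and $y=Tx\in X_{\varphi'}$.
The operator $T$ has at most $2t$ defects in $x$, namely the deleted positions and the gaps that receive insertions.
Call a segment of $x$ safe if it is more than $2\kappa$ away from every defect.
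Cuts are determined locally, so $T$ translates a safe segment onto a segment of $y$.
At most $6t$ segments are unsafe.
Their maximal groups are the blocks $B_i$, and each group contains a defect.
The remaining segments of $y$ form the blocks $B'_i$.
These have $O(1)$ letters, because cuts are at least $3\kappa$ apart and a cut of $y$ more than $3\kappa$ from all defects comes from a cut of $x$.

The operator $T$ is a tensor product of identity maps on the safe segments and of maps from the qudits of $B_i$ to those of $B'_i$.
On a safe segment the two unitaries in $\Psi$ cancel if its cuts have the same keys in $\varphi$ and $\varphi'$.
This holds throughout $A_0$.
It holds in $A_i$ from the first anchor that lies more than $\kappa$ cuts after $B_i$.
So the only anchors that matter, in either parsing, are those from the start of a block to the $\kappa$th cut after it, together with the nearest anchor on each side.
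There are $O(1)$ of them.

Let $\varphi=\varphi'$.
A safe segment moves by at most $t$ and lands on a segment of the same parsing, so it does not move.
Each block then contains an insertion and a deletion, and $s\le t$.
All safe segments cancel, so $\Psi$ is a function of the keys of at most $12t$ cuts.
The last statement holds trivially if $T$ maps no word of $X_\varphi$ into $X_\varphi$.
In (\ref{eq:diag}) we may therefore take all the keys $(\beta_j,r_j)$ to be independent.
Expand $T$ over the segments by Lemma \ref{lem:alg}.
Averaging over the $r_j$ by Lemma \ref{lem:segment}, and then over the $\beta_j$ by Lemma \ref{lem:split}, gives $\gamma_n(T)\Id$.
\end{proof}

\subsection{Shortening the key}

Let $b\coloneqq\lceil(2t-1+\varepsilon)\log_2n\rceil$ and $C\coloneqq\lceil2/\varepsilon\rceil$.
Let $H$ be a uniformly random binary matrix with $b$ rows and one column for each bit of $k$.
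We use only the assignments $k=H^\top\theta$ with $\theta\in\F_2^b$.
Averaging over $\theta$ keeps exactly the frequencies with $H\nu=0$.

Join distinct $\varphi,\varphi'\in\Phi$ if $\E_\theta\Psi_{T,\varphi',\varphi}(H^\top\theta)\ne0$ for some elementary $T$.
Taking adjoints shows that this relation is symmetric.
We call the resulting graph the \emph{conflict graph}.

\begin{lem}\label{lem:color}
Fix $\varphi^0\in\Phi$.
With probability $1-o(1)$, uniformly in $\varphi^0$, the following hold.
\begin{itemize}
\item[1.] $\E_\theta\Psi_{T,\varphi^0,\varphi^0}(H^\top\theta)=\gamma_n(T)\Id$ for every elementary $T$.
\item[2.] The component of $\varphi^0$ in the conflict graph has a proper coloring with $2^C$ colors.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: counting frequencies.}
Call two words of length $\kappa$ over $\{1-\kappa,\dots,L\}$ \emph{close} if their edit distance is at most $c_1$.
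We choose the constant $c_1\ge2$ large enough that, in Lemma \ref{lem:local}, every context of $\varphi'$ is close to a context of $\varphi$, and the contexts just before $B_i$ and $B'_i$ are close.
Consecutive contexts of a parsing are close.

Let $\mathcal{U}$ be the set of words reached from $\Sp(\varphi^0)$ in at most $C$ steps between close words.
The location of $u\in\mathcal{U}$ is the least $j$ such that $u$ is reached from the $j$th context of $\varphi^0$.
Each location has $\plog$ words.
If $u,u'\in\mathcal{U}$ are close, the contexts of $\varphi^0$ at their locations have edit distance $O(1)$.
These contexts share a factor of length $\lambda$, so by typicality the locations differ by less than $\kappa$.

A \emph{candidate} is a frequency of some $\Psi_{T,\varphi',\varphi}$ with $\Sp(\varphi),\Sp(\varphi')\subset\mathcal{U}$.
The set of candidates does not depend on $H$.
The sign part of a candidate is determined by the contexts that meet the blocks $B_i$ and $B'_i$, since all other contexts cancel.
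The contexts meeting one block form a run of $\kappa+O(1)$ consecutive contexts, which is determined by three of its members and their places in the run.
The rest of the candidate is determined by $O(1)$ anchor contexts and $O(\log\log n)$ bits.
All words that belong to the $i$th pair of blocks have locations within $\plog$ of one location, which we call the $i$th site.

Thus a candidate is specified by at most $2t$ sites and $\plog$ further choices, and the support of its sign part is located within $\plog$ of its sites.
For $\varphi=\varphi'=\varphi^0$ there are at most $t$ sites.
The probability that $H$ annihilates one of these nonzero frequencies is at most $n^t2^{-b}\plog=o(1)$.
With (\ref{eq:diag}), this proves part 1.

\emph{Step 2: the surviving frequencies form small clusters.}
Let $\mathcal{M}$ be the set of nonzero sign parts of candidates with $H\nu=0$.
Link two elements of $\mathcal{M}$ if their supports contain equal or close words, and call the connected classes \emph{clusters}.
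We claim that with probability $1-o(1)$ every cluster has rank less than $C$.

Suppose that a cluster has rank at least $C$.
Then it contains independent $\delta_1,\dots,\delta_C$, each after the first linked to an earlier one.
Indeed, as long as the chosen vectors do not span the cluster, some element outside their span is linked to an element inside it.
The support of the latter lies in the union of the chosen supports.

The corresponding candidates $\nu_1,\dots,\nu_C$ are independent, so $H$ annihilates them all with probability $2^{-bC}$.
There are $n^{2t}\plog$ choices for $\nu_1$.
Each later candidate has a site within $\plog$ of an earlier site, which leaves $n^{2t-1}\plog$ choices.
The union bound gives $n^{1-\varepsilon C}\plog=o(1)$, as claimed.
We now assume that every cluster has rank less than $C$.

\emph{Step 3: the component stays in $\mathcal{U}$.}
Let $\varphi^0,\varphi^1,\dots$ be a path in the conflict graph, and put $\delta^m\coloneqq1_{\Sp(\varphi^{m-1})}+1_{\Sp(\varphi^m)}$.
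We show by induction that every context of $\varphi^m$ is within $C-1$ steps of $\Sp(\varphi^0)$.
The induction hypothesis already puts these contexts within $C$ steps, so $\delta^1,\dots,\delta^m\in\mathcal{M}$.

Take $u\in\Sp(\varphi^m)\setminus\Sp(\varphi^0)$, and let $m_1$ be the first index with $u\in\Sp(\varphi^{m_1})$.
Then $u$ lies in the support of $\delta^{m_1}$ and in no earlier support.
It is close to some $u'\in\Sp(\varphi^{m_1-1})$.
Repeat this with $u'$ until a context of $\varphi^0$ is reached.
We obtain indices $m_1>m_2>\cdots$.
The vectors $\delta^{m_1},\delta^{m_2},\dots$ are independent by the choice of first indices, and consecutive ones are linked.
Hence there are fewer than $C$ of them, which completes the induction.

\emph{Step 4: the coloring.}
Different clusters have disjoint supports.
So there is a linear map $\chi:\F_2^{\mathcal{U}}\to\F_2^C$ that is injective on the span of each cluster.
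Give $\varphi$ the color $\chi(1_{\Sp(\varphi)})$.
By Step 3, the colors of adjacent parsings in the component differ by $\chi(\delta)\ne0$ for some $\delta\in\mathcal{M}$.
\end{proof}

\subsection{The code}

Give $\varphi$ the weight $\dim V_\varphi$.
By averaging, there is a matrix $H$ for which the parsings satisfying both parts of Lemma \ref{lem:color} carry at least half of the total weight.
Color each of their components with $2^C$ colors, and let $\Phi^*$ be the heaviest color class among these parsings.
By Lemma \ref{lem:colors}, the space $V\coloneqq\bigoplus_{\varphi\in\Phi^*}V_\varphi$ has dimension at least $q^n/\plog$.

The sets $X_\varphi$ are disjoint, so $W_\theta\coloneqq\bigoplus_{\varphi\in\Phi^*}W_\varphi(H^\top\theta)$ is an isometry from $V$ into $\cH_n$.
No two elements of $\Phi^*$ are in conflict.
Together with part 1 of Lemma \ref{lem:color}, this gives
\begin{equation}\label{eq:final}
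\E_\theta W_\theta^\dag TW_\theta=\gamma_n(T)\,\Id\qquad(T\in\cS_t^n).
\end{equation}

Given $N$, put $n'\coloneqq\lceil(2t-1+2\varepsilon)\log_qN\rceil$ and $n\coloneqq N-n'$.
Since $\dim\cS_t^{n'}=\plog$, Fact \ref{fact:klv} gives a $t$-deletion code in $\cH_{n'}$ with orthonormal vectors $|\theta_L\rangle$, $\theta\in\F_2^b$.
Let $\gamma'(T')$ be the scalar compression of $T'\in\cS_t^{n'}$ to this code.
Define the isometry
\[
\mathrm{Enc}:V\to\cH_N,\qquad|\psi\rangle\mapsto2^{-b/2}\sum_\theta W_\theta|\psi\rangle\otimes|\theta_L\rangle.
\]
For $T\in\cS_t^n$ and $T'\in\cS_t^{n'}$, Equation (\ref{eq:final}) gives
\[
\mathrm{Enc}^\dag(T\otimes T')\,\mathrm{Enc}=\gamma'(T')\,\E_\theta W_\theta^\dag TW_\theta=\gamma'(T')\gamma_n(T)\,\Id.
\]
By Lemma \ref{lem:alg} and Fact \ref{fact:kl}, the image of $\mathrm{Enc}$ is a $t$-deletion code.
Its redundancy is $n'+O(\log\log N)\le(2t-1+3\varepsilon)\log_qN$.
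Replacing $\varepsilon$ by $\varepsilon/3$ proves Theorem \ref{thm:main}.\hfill$\square$

\section{Proof of the lower bounds}\label{low}

Every word of length $N$ has exactly $\sum_{i=0}^t\binom{N+t}{i}(q-1)^i$ supersequences of length $N+t$ \cite{Lev01}.
In particular, a classical $t$-deletion code of length $N$ has $O(q^N/N^t)$ words.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For part 1, we pass from deletions to insertions by Fact \ref{fact:kl}.
As $\psi$ runs over an orthonormal basis of $\cC$, the spaces $\mathrm{span}\{I_{P,a}\psi:|P|=t\}\subset\cH_{N+t}$ are mutually orthogonal.
Let $x$ be the lexicographically largest word in the support of $\psi$.
Inserting fixed symbols at fixed positions preserves the lexicographic order.
So the largest word in the support of $I_{P,a}\psi$ is the corresponding supersequence of $x$.
Vectors with different largest words are independent.
Each space therefore has dimension at least the number of supersequences of $x$, which proves part 1.

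For part 2, let $\ell\coloneqq\lfloor\log_q(N/\log^3N)\rfloor$.
Suppose first that some word in the support of a vector of $\cC$ vanishes on $t$ disjoint intervals of length $\ell$.
Let $X_0$ be the set of words of $X$ that vanish on these intervals.
Let $T$ be the elementary operator that replaces $u0$ by $0u$ on each interval.
If $x$ and $Tx$ both lie in $X$, then they are equal, and $u0=0u$ forces $x\in X_0$.
So the compression of $T$ to $\mathrm{span}\,X$ is the projector onto $\mathrm{span}\,X_0$.
Its compression to $\cC$ is a nonzero scalar, and hence $\dim\cC\le|X_0|$.

Outside the $t$ intervals there is an interval of length $N'=\Omega(N)$.
Fixing all symbols outside it leaves a classical $t$-deletion code of length $N'$.
Therefore
\[
\dim\cC\le q^{N-t\ell-N'}\,O(q^{N'}/N^t)=O\bigl(q^N(\log N)^{3t}/N^{2t}\bigr).
\]

Suppose instead that no word in the supports vanishes on $t$ such intervals.
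Divide $[N]$ into $t$ nearly equal parts, each containing $\Omega(N/\ell)$ disjoint intervals of length $\ell$.
A random word vanishes on none of the intervals of a given part with probability $\exp(-\Omega(q^{-\ell}N/\ell))=\exp(-\Omega(\log^2N))$.
Hence $\dim\cC\le tq^N\exp(-\Omega(\log^2N))$, which is smaller than the previous bound.
\end{proof}

\section{Conclusion}\label{conc}

For fixed $q$ and $t$, the optimal redundancy of exact quantum codes for $t$ insertions and deletions lies between $t\log_qN-O(1)$ and $(2t-1+o(1))\log_qN$.
These are the same leading coefficients as in the best published classical bounds, and they coincide for $t=1$.
Codes that lie in the span of a classical deletion code cannot reach the upper coefficient.
We have not determined the optimal coefficient for $t\ge2$, and our construction is not efficient.
Both questions remain open here.

\end{document}
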